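# Block GPBi-CG method for positive real linear systems: worst-case divergence and a safeguarded version with guaranteed convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**
For a positive real matrix, Taherian and Toutounian bounded the residual of the block GPBi-CG method by a geometric sequence times two factors that depend on the run, and concluded that the method converges. We determine these factors, sharpen the bound, and show that no dimension-independent convergence guarantee holds. For each block size $s\ge4$ and each $L>1$, we construct symmetric positive definite systems of bounded condition number and arbitrarily large order on which the method, with the usual shadow residual, has no breakdown and has relative residual at least $L^k$ at every step $k$ before finite termination. From step 147 on, this can happen with condition numbers arbitrarily close to one. For every $s\ge1$, a large enough fixed condition number permits such growth at a prescribed even step. We also give a safeguarded method, with the same number of matrix-vector products per step, that satisfies the original bound without the two factors for every positive real matrix. All results are in exact arithmetic.

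**Keywords** Multiple right-hand sides · Block GPBi-CG · Positive real matrix · Stabilizing polynomial · Convergence analysis

**Mathematics Subject Classification (2010)** 65F10

## 1 Introduction

This paper concerns the iterative solution of

$$AX=B,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times s}, \tag{1.1}$$

when $A$ is positive real, that is, $\gamma:=\lambda_{\min}((A+A^T)/2)>0$.

Many short-recurrence solvers for (1.1) are built on O'Leary's block BiCG (Bl-BiCG) method [12]. Block BiCGSTAB [7] multiplies the Bl-BiCG residual by a product of locally minimizing linear factors. Zhang's GPBi-CG [17] uses a stabilizing polynomial with a three-term recurrence, and Taherian and Toutounian [15] extended it to blocks (Bl-GPBiCG). Adapting the BiCG analysis of Tong and Ye [16] (see also [2]), they proved under full-rank assumptions that

$$\|R_k\|_F\le\|M_k\|_F\|N_k\|_F\,(1-\gamma^2/\nu)^k\|R_0\|_F,\qquad \nu=\|A\|_2^2. \tag{1.2}$$

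Here $M_k$ comes from the stabilizing recurrence and $N_k$ from Bl-BiCG. Their Theorem 4 infers from (1.2) that convergence is guaranteed, but gives no bound for either factor.

Other analyses of product-type methods address rounding errors [1, 14]. Problems with prescribed residuals have been constructed for GMRES [10], block GMRES [11], and BiCG-type methods [5]. These constructions exploit nonnormality. We know of no earlier divergence theorem for GPBi-CG on symmetric positive definite (SPD) matrices, where the underlying BiCG process is simply CG.

We sharpen (1.2) and settle its convergence assertion.

- Under the same assumptions, the Frobenius norms of $M_k$ and $N_k$ can be replaced by spectral norms and the rate reduced (Theorem 1).
- A safeguarded method satisfies (1.2) with both factors removed, for every positive real $A$, with no assumption on rank or breakdown (Theorem 2).
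- For $s\ge4$, the original method can diverge at any prescribed geometric rate on SPD matrices. After 146 initial steps, this can happen for every condition number bound $\kappa>1$ (Theorem 3, the main result).
- For every $s\ge1$, neither factor is bounded independently of $k$ and $n$ on well-conditioned positive real matrices (Theorems 4 and 5).

Section 2 recalls Bl-GPBiCG, and Section 3 presents the safeguarded algorithm. Upper bounds are proved in Section 4 and divergence results in Section 5. Section 6 contains concluding remarks.

We write $\langle X,Y\rangle_F=\operatorname{tr}(X^TY)$, and $\mathcal K_k(A,V)$ for the span of the columns of $V,AV,\dots,A^{k-1}V$. Vector norms are Euclidean. For a real polynomial $p$, $\operatorname{lc}(p)$ is its leading coefficient, $\|p\|$ is the largest modulus of its coefficients, and $\|p\|_{\mathbb I}=\max_{\mathbb I}|p|$. We put $\ell_a(t)=1-t/a$ and

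$$\rho=\min_{\omega\in\mathbb R}\|I-\omega A\|_2 .$$

The choice $\omega=\gamma/\nu$ gives $\rho^2\le1-\gamma^2/\nu$, as in [6].

## 2 The Bl-GPBiCG method and its polynomials

Given $X_0$, $R_0=B-AX_0$ and a shadow residual $\tilde R_0$, step $k+1$ of Bl-GPBiCG [15, Algorithm 3] is

$$P_k=R_k+(P_{k-1}-U_{k-1})\beta_{k-1},\quad (\tilde R_0^TAP_k)\alpha_k=\tilde R_0^TR_k,\quad T_k=R_k-AP_k\alpha_k, \tag{2.1}$$

$$Y_k=T_{k-1}-R_k-(W_{k-1}-AP_k)\alpha_k,\qquad R_{k+1}=T_k-\eta_kY_k-\zeta_kAT_k, \tag{2.2}$$

$$\begin{gathered}U_k=\zeta_kAP_k+\eta_k(T_{k-1}-R_k+U_{k-1}\beta_{k-1}),\\ Z_k=\zeta_kR_k+\eta_kZ_{k-1}-U_k\alpha_k,\qquad X_{k+1}=X_k+P_k\alpha_k+Z_k,\end{gathered} \tag{2.3}$$

$$(\tilde R_0^TAP_k)\beta_k=-\tilde R_0^TAT_k,\qquad W_k=AT_k+AP_k\beta_k. \tag{2.4}$$

The scalars $\zeta_k,\eta_k$ minimize $\|R_{k+1}\|_F$. In the first step, $\eta_0=0$ and all quantities with index $-1$ vanish.

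Let $S_k$ denote the Bl-BiCG residual for the same $R_0$ and $\tilde R_0$.

**Proposition 1** [15, 17] *In the absence of breakdown, $R_k=H_k(A)S_k$. Here $H_0=1$, and the scalar polynomial $H_k$ minimizes $\|H(A)S_k\|_F$ over $H\in H_{k-1}+\mathcal D_k$, where $\mathcal D_1=\operatorname{span}\{t\}$ and*

$$\mathcal D_k=\{D\in\operatorname{span}\{H_{k-1},tH_{k-1},H_{k-2}\}:D(0)=0\},\qquad k\ge2.$$

We call the first $m$ steps *regular* if Bl-BiCG computes $S_1,\dots,S_m$ without breakdown and, for $k\le m$, the minimizer $H_k$ is unique and has degree $k$.

Regular steps of (2.1)–(2.4) do not break down. Indeed, let $P_k'$ be the Bl-BiCG direction. Biorthogonality gives

$$\tilde R_0^TAP_k=\operatorname{lc}(H_k)\tilde R_0^TA^{k+1}P_k',\qquad \tilde R_0^TR_k=\operatorname{lc}(H_k)\tilde R_0^TA^kS_k .$$

These square matrices are right factors of the two matrices that Bl-BiCG inverts, so they are nonsingular.

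If $A$ is SPD and $\tilde R_0=R_0$, then Bl-BiCG is block CG. It performs $m$ steps without breakdown if $\dim\mathcal K_m(A,R_0)=ms$, and $S_k$ is the Galerkin residual for $\mathcal V=\mathcal K_k(A,R_0)$ [12]. This means that the columns of $R_0-S_k$ lie in $A\mathcal V$ and those of $S_k$ are orthogonal to $\mathcal V$.

## 3 The safeguarded block GPBi-CG algorithm

We first arrange that the two products computed in each step are $AR_k$ and $AT_k$, as in three-term variants of GPBi-CG [13]. By (2.1) and (2.4),

$$A^2P_k\alpha_k=AR_k-AT_k,\qquad A(T_{k-1}-R_k+U_{k-1}\beta_{k-1})=W_{k-1}-AP_k.$$

Hence, if $\alpha_k$ is nonsingular,

$$\begin{aligned}AP_k&=AR_k+(AP_{k-1}-AU_{k-1})\beta_{k-1},\\ AU_k&=\zeta_k(AR_k-AT_k)\alpha_k^{-1}+\eta_k(W_{k-1}-AP_k).\end{aligned} \tag{3.1}$$

Induction now gives $AZ_k=\zeta_kAT_k+\eta_kY_k=T_k-R_{k+1}$. Thus $R_{k+1}=B-AX_{k+1}$ for any values of $\zeta_k,\eta_k$.

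Since $AR_k$ is available, a poor BiCG half-step can be replaced by a minimal residual step without another product. Define

$$\omega(V)=\frac{\langle V,AV\rangle_F}{\|AV\|_F^2},\qquad \sigma(V)=\frac{\|V-\omega(V)AV\|_F}{\|V\|_F},\qquad \omega(0)=\sigma(0)=0.$$

The test below is in the spirit of the watchdog technique in optimization [4]. In a *fresh* step, $\eta_k=0$ and all quantities with index $k-1$ are set to zero.

**Algorithm 1** Safeguarded Bl-GPBiCG.

1. Choose $X_0$, $\tilde R_0$ and $\Gamma\ge1$. Set $R_0=B-AX_0$ and $\hat\rho=0$. The first step is fresh.
2. **for** $k=0,1,\dots$ while $R_k\ne0$
3. Compute $AR_k$ and set $\hat\rho=\max\{\hat\rho,\sigma(R_k)\}$.
4. Form $P_k$, $AP_k$ and, if possible, $\alpha_k$, $T_k$ from (2.1) and (3.1).
5. If $\tilde R_0^TAP_k$ or $\tilde R_0^TR_k$ is singular, or if $\|T_k\|_F>\Gamma\hat\rho^{\,2k+1}\|R_0\|_F$, *reject* the step and set $T_k=R_k-\omega(R_k)AR_k$.
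6. Compute $AT_k$ and set $\hat\rho=\max\{\hat\rho,\sigma(T_k)\}$.
7. If the step was not rejected, apply (2.2)–(2.4) with any minimizing parameters, and form $AU_k$ from (3.1).
8. Otherwise set $X_{k+1}=X_k+\omega(R_k)R_k+\omega(T_k)T_k$, $R_{k+1}=T_k-\omega(T_k)AT_k$ and $\tilde R_0=R_{k+1}$. The next step is fresh.
9. **end**

Each step needs $2s$ matrix-vector products with $A$, none with $A^T$, and $O(ns^2+s^3)$ further operations. The storage is $O(ns+s^2)$, and no spectral information is required. Until the first rejection, the iterates are exactly those of Bl-GPBiCG. A large $\Gamma$ tolerates temporary residual peaks.

## 4 Convergence analysis

### 4.1 The two factors in the known bound

Let $\mathbf V=[V_0,\dots,V_k]$ have full column rank, and suppose that the columns of each $V_j-V_0$ lie in $A\mathcal K_k(A,V_0)$. Put

$$\Pi=I-[V_0-V_k,\dots,V_{k-1}-V_k,0]\,\mathbf V^+ .$$

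The matrices $M_k$ and $N_k$ of [15] are the cases $V_j=H_j(A)S_k$ and $V_j=S_j$, respectively.

**Lemma 1** *Let $G$ be the residual after $k$ steps of block GMRES with initial residual $V_0$. Then*

$$\|\Pi\|_2=\max_{x\ne0}\frac{\|V_kx\|}{\|Gx\|},\qquad \|\Pi\|_F^2\ge\|\Pi\|_2^2+n-ks-1.$$

*Proof* We have $\Pi V_j=V_k$ for all $j$, and $\Pi$ is the identity on $\mathcal K_{k+1}^\perp$. The columns of $V_j-V_k$, $j<k$, form a basis of $A\mathcal K_k$, so $\Pi$ vanishes on that space. Moreover, $\mathcal K_{k+1}$ is the orthogonal sum of $A\mathcal K_k$ and the range of $G$, and $\Pi G=V_k$.

The singular values of $\Pi$ therefore consist of $ks$ zeros, $n-(k+1)s$ ones, and those of $V_k(G^TG)^{-1/2}$. The last $s$ are at least one because $\|V_kx\|\ge\|Gx\|$. □

Define $\vartheta\in[0,\pi/2)$ by $\cos\vartheta=\gamma/\sqrt\nu$, and put $\varpi=2\sin\big(\vartheta/(4-2\vartheta/\pi)\big)$. Beckermann [3] proved that the relative GMRES residual after $k$ steps is at most $(2+\varpi)\varpi^k$. For $\vartheta>0$ one has $\varpi^2<1-\gamma^2/\nu$.

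**Theorem 1** *Let $A$ be positive real. Assume, as in [15], that no breakdown occurs and that the matrices $\mathbf V$ defining $M_k$ and $N_k$ have full column rank. Then*

$$\|R_k\|_F\le\|M_k\|_2\|N_k\|_2\,\min\{\rho^{2k},(2+\varpi)^2\varpi^{2k}\}\,\|R_0\|_F .$$

*Proof* Each column of $G$ is no longer than the GMRES residual for the corresponding column of $V_0$. Lemma 1 thus gives

$$\|V_k\|_F\le\|\Pi\|_2\min\{\rho^k,(2+\varpi)\varpi^k\}\|V_0\|_F.$$

Apply this first to $M_k$ and then to $N_k$. □

Lemma 1 also shows why bounds of this type do not establish convergence. Each factor is itself the ratio between a residual being estimated and an optimal residual.

### 4.2 A bound without the factors

**Theorem 2** *Let $A$ be positive real and let $s$, $B$, $X_0$, $\tilde R_0$ be arbitrary. Algorithm 1 does not break down, and*

$$\|B-AX_k\|_F\le\Gamma\rho^{2k}\|R_0\|_F\le\Gamma(1-\gamma^2/\nu)^k\|R_0\|_F .$$

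*The value $\Gamma=1$ is allowed.*

*Proof* Line 5 ensures that only nonsingular matrices are inverted. Both branches preserve $R_k=B-AX_k$. Since $\omega(V)$ minimizes $\|V-\omega AV\|_F$, we have $\sigma(V)\le\rho$. Hence $\hat\rho$ is nondecreasing and at most $\rho$.

Suppose that $\|R_k\|_F\le\Gamma\hat\rho^{\,2k}\|R_0\|_F$ on entry to the loop. This holds for $k=0$, with $0^0=1$. After line 5,

$$\|T_k\|_F\le\Gamma\hat\rho^{\,2k+1}\|R_0\|_F,$$

either by the test or because $\|T_k\|_F=\sigma(R_k)\|R_k\|_F$. The pair $(\zeta_k,\eta_k)=(\omega(T_k),0)$ is admissible in (2.2), so both branches give $\|R_{k+1}\|_F\le\sigma(T_k)\|T_k\|_F$. Line 6 completes the induction. □

No method that uses residual polynomials of degree $2k$ has a better rate in terms of $\rho$. Take $0<\rho<1$ and $A=I-\rho\Delta$, where $\Delta$ is the cyclic shift of even order $n>2k$. If $p(0)=1$ and $p(1-\rho z)=\sum_{j\le2k}c_jz^j$, then $\sum c_j\rho^{-j}=1$. The Cauchy–Schwarz inequality gives $\|p(A)e_1\|\ge\sqrt{1-\rho^2}\,\rho^{2k}$.

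## 5 Divergence of the original method

Throughout this section, $X_0=0$, $B^TB=I_s$ and $\tilde R_0=R_0=B$.

### 5.1 Sustained divergence for SPD matrices

We first prescribe stabilizing polynomials that repeatedly acquire a zero near the origin. We then construct a matrix for which the local minimizations select exactly these polynomials.

Fix $0<\varepsilon\le1/4$, and put

$$\mathbb J=[1-\varepsilon,1+\varepsilon],\quad g_i=1+\frac{i\varepsilon}{500},\quad \mathbb I=[1-3\delta,1+3\delta],\quad \theta=\delta^{24}.$$

In this subsection, $c,C>0$ and all implied constants depend only on $\varepsilon$. The number $\delta>0$ is sufficiently small in terms of $\varepsilon$ alone. A number $t_0=1+O(\delta)$ will be specified in (5.5).

For $j\ge0$, let $i=5(1+(j\bmod96))$ and

$$q_j=\ell_{g_i}\ell_{g_{i+3}},\qquad Q_j=\ell_{g_{i+1}}\ell_{g_{i+4}}\ell_\theta .$$

The polynomial $Q_j$ has opposite signs at the two zeros of $q_j$. Its remainder modulo $q_j$ is therefore a nonzero multiple of $\ell_{y_j}$ for some $y_j\in(g_i,g_{i+3})$.

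Let $H_0=1$. For $1\le k\le71$, let $H_k=\ell_{t_0}H_{k-1}$ if $k$ is odd and $H_k=\ell_{g_2}H_{k-1}$ if $k$ is even. Starting from $F_0=H_{71}=\ell_{t_0}^{36}\ell_{g_2}^{35}$, set

$$\begin{gathered}H_{72+4j}=F_j\ell_{y_j},\qquad H_{73+4j}=F_jq_j,\qquad H_{74+4j}=F_jQ_j,\\ H_{75+4j}=F_{j+1}=F_jQ_j\ell_{t_0}.\end{gathered}$$

Then $\deg H_k=k$. At least $(k-73)/4$ of the zeros of $H_k$ equal $\theta$, and the others lie in $(0,2)$. Hence

$$|\operatorname{lc}(H_k)|>2^{-k}\delta^{438-6k},\qquad k\ge1. \tag{5.1}$$

For $k\ge2$ we can write $H_k=\Phi h$ and $\operatorname{span}\{H_{k-1},tH_{k-1},H_{k-2}\}=\Phi\mathcal S$, as in Table 1. In each case $h\in\mathcal S$, so $H_k\in H_{k-1}+\mathcal D_k$. Also, $\deg\Phi\le k-2$ and $\dim\mathcal D_k=2$.

**Table 1** The three types of step

| Type | $k$ | $\Phi$ | $\mathcal S$ | $h$ |
|---|---|---|---|---|
| I | $2,\dots,71$; $72+4j$; $73+4j$ | $H_{k-2}$ | $\operatorname{span}\{1,t,t^2\}$ | $\ell_{t_0}\ell_{g_2}$; $\ell_{t_0}\ell_{y_j}$; $q_j$ |
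| II | $74+4j$ | $F_j$ | $\operatorname{span}\{q_j,tq_j,Q_j\}$ | $Q_j$ |
| III | $75+4j$ | $F_j$ | $\operatorname{span}\{Q_j,tQ_j,q_j\}$ | $Q_j\ell_{t_0}$ |

**Lemma 2** *For every $k\ge2$ and every $d\in\mathcal S$ with $d(0)=0$, there is $x\in\mathbb J$ such that*

$$-\Phi(x)^2h(x)d(x)\ge c\,\|\Phi\|_{\mathbb I}^2\|h\|\|d\| .$$

*Proof* Put $[p]_x=\|p\|_{\mathbb I}/|p(x)|$. This quantity is submultiplicative in $p$.

Call $g_{-1},g_1,g_{485}$ and $g_7,g_{12},\dots,g_{482}$ *far points*. At a far point,

$$[\ell_{t_0}]_x\le C\delta,\qquad [\ell_{g_2}]_x\le C,\qquad [Q_l]_x\le C\quad(l\ge0).$$

All but at most one of the factors $\ell_{g_2}$ and $Q_l$ of $\Phi$ can be paired with distinct factors $\ell_{t_0}$. Thus $[\Phi]_x\le C$.

For types II and III, call $\lambda\pm\theta^2$, with $\lambda\in\{g_{i+1},g_{i+4}\}$, *near points*. The same three bounds hold there, except that $[Q_l]_x\le C\theta^{-2}$ when $l\equiv j\pmod{96}$. At most $j/96$ such factors occur in $F_j$, so

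$$[F_j]_x\le C\delta^{36}(C\delta)^j\theta^{-2j/96}=C\delta^{36}(C\delta^{1/2})^j\le C\theta^{3/2}.$$

It therefore suffices to find a far point with $-hd\ge c\|h\|\|d\|$, or a near point with $-hd\ge c\theta^3\|h\|\|d\|$. Below, $f$ denotes a polynomial of degree at most one.

*Type I.* Here $d=tf$. Take $x_1=g_{-1}$ and $x_3=g_{485}$. Take $x_2=g_{i+2}$ if $h=q_j$, and $x_2=g_1$ otherwise. At $x_1,x_2,x_3$, the polynomial $h$ has signs $+,-,+$ and modulus at least $c\|h\|$. The inequalities $f(x_1)\ge0$, $f(x_2)\le0$, $f(x_3)\ge0$ force $f=0$. By compactness,

$$\max\{-f(x_1),f(x_2),-f(x_3)\}\ge c\|f\|,$$

so one of these far points works.

*Type II.* Here $d=fq_j-f(0)Q_j$, so $\|h\|\le C/\theta$ and $\|d\|\le C\|f\|/\theta$. For one of the two values of $\lambda$,

$$|d(\lambda)|=|f(\lambda)q_j(\lambda)|\ge c\|f\|.$$

Moreover, $d(\lambda\pm\theta^2)=d(\lambda)+O(\theta\|f\|)$. The values $h(\lambda\pm\theta^2)$ have opposite signs and modulus at least $c\theta$. At one of these near points,

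$$-hd\ge c\theta\|f\|\ge c\theta^3\|h\|\|d\|.$$

*Type III.* Here $d=fQ_j-f(0)q_j$, with the same bounds for $\|h\|$ and $\|d\|$. If $|f(0)|\ge\|f\|/4$, then $|d(\lambda)|\ge c\|f\|$, and the argument for type II applies.

Otherwise, $f$ has constant sign on $\mathbb J$, and $|f|\ge\|f\|/4$ there. At the far points $g_{\pm1}$ we have $|Q_j|\ge c/\theta$, and hence

$$hd=\ell_{t_0}Q_j^2\big(f+O(\theta\|f\|)\big).$$

These two values have opposite signs and modulus at least $c\|f\|/\theta^2\ge c\|h\|\|d\|$. □

We now construct the matrix. Let $s\ge4$, $m\ge3$, $n=(m+1)s$ and $0<\tau\le1$. Split $\mathbb R^n$ orthogonally as $\mathcal L_0\oplus\dots\oplus\mathcal L_m$, where $\mathcal L_0$ is the range of $B$ and

$$\mathcal L_k=\operatorname{span}\{e_{2k},e_{2k+1}\}\oplus\mathcal E_k,\qquad 1\le k\le m.$$

These sums are orthogonal, and $e_2,\dots,e_{2m+1}$ denote orthonormal vectors. The dimensions of $\mathcal E_1$ and $\mathcal E_m$ are $s-3$ and $s-1$. Every other $\mathcal E_k$ has dimension $s-2\ge2$.

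On the span of the $e_i$, let $K=(\delta^{|i-j|})$ be the Kac–Murdock–Szegő matrix. Its inverse is tridiagonal with off-diagonal entries $-\delta/(1-\delta^2)$. Its symbol is the Poisson kernel, so the eigenvalues of $K^{-1}$ lie in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]\subset\mathbb I$.

Let $\Lambda_k$ be a diagonal matrix on $\mathcal E_k$ with entries in $\mathbb J$, and let $u_k\in\mathcal E_k$. We take $\Lambda_1=I$ and $u_1=0$, and choose the others in Lemma 3. With $b$ the first column of $B$, define

$$v_k=\delta^{2k}(e_{2k}+e_{2k+1}),\qquad r_0=\tau b,\qquad r_k=v_k+u_k\quad(k\ge1),$$

$$A_0=I_{\mathcal L_0}\oplus K^{-1}\oplus\Lambda_1\oplus\dots\oplus\Lambda_m,\qquad A=A_0-bb^T+(r_0-r_1)(r_0-r_1)^T.$$

For $\tau=1$ we have $\|A-I\|_2\le\varepsilon+O(\delta^2)<2\varepsilon$. The general case is obtained by multiplying the row and column belonging to $b$ by $\tau$. Hence $A$ is SPD, and

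$$\|A\|_2\le2,\qquad \operatorname{cond}_2(A)<\tau^{-2}\frac{1+2\varepsilon}{1-2\varepsilon}. \tag{5.2}$$

For every polynomial $p$, the sum $p(A)r_k=p(A)v_k+p(\Lambda_k)u_k$ is orthogonal, and its first term does not depend on any $\Lambda_l$ or $u_l$. Since $Ae_i=K^{-1}e_i$ for $i\ge4$,

$$\|\Phi(A)v_k\|=\|\Phi(K^{-1})v_k\|\le\sqrt2\,\delta^{2k}\|\Phi\|_{\mathbb I}\qquad(\deg\Phi\le k-2). \tag{5.3}$$

We also have

$$\|p(A)r_k\|\ge\delta^{2k+j}|\operatorname{lc}(p)|\qquad(\deg p=j\le k). \tag{5.4}$$

To see this, take the component along $e_{2k-j}$ if $k\ge3$, and along $e_{2k+1+j}$ if $k\le2$. Only the leading term of $p$ contributes to it.

Finally, $\|Av_1-v_1\|\le C\delta\|v_1\|$. We may therefore set

$$t_0=\frac{\|Av_1\|^2}{v_1^TAv_1}=1+O(\delta). \tag{5.5}$$

**Lemma 3** *Put $\mu_k=\delta^{4k}(\delta^{-1}-\delta)$. For $2\le k\le m$, one can choose $\Lambda_k$ and $u_k$ with $u_k^T\Lambda_k^{-1}u_k=\mu_k$ so that the following holds. For $1\le k\le m$, the prescribed $H_k$ is the unique minimizer of $\|H(A)r_k\|$ over $H_{k-1}+\mathcal D_k$.*

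*Proof* Uniqueness follows from (5.4), and the case $k=1$ follows from (5.5). Let $k\ge2$. For $x\in\mathbb J$, define a linear functional on $\mathcal D_k$ by

$$\psi_x(D)=(H_k(A)v_k)^TD(A)v_k+\mu_k\,xH_k(x)D(x).$$

Write $D=\Phi d$. By (5.2) and (5.3), the first term has modulus at most $C\delta^{4k}\|\Phi\|_{\mathbb I}^2\|h\|\|d\|$. By Lemma 2, the second term is at most $-c\delta^{4k-1}\|\Phi\|_{\mathbb I}^2\|h\|\|d\|$ for some $x$. Thus each $D\ne0$ satisfies $\psi_x(D)<0$ for some $x\in\mathbb J$.

By the separation theorem, zero lies in the convex hull of the curve $\{\psi_x:x\in\mathbb J\}$ in the two-dimensional dual of $\mathcal D_k$. Fenchel's theorem [8] states that each point in the convex hull of a compact connected planar set is a convex combination of two points of that set. Hence $w_1\psi_{x_1}+w_2\psi_{x_2}=0$ for some $x_1,x_2\in\mathbb J$ and $w_1,w_2\ge0$ with $w_1+w_2=1$. Take

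$$\Lambda_k=\operatorname{diag}(x_1,x_2,1,\dots,1),\qquad u_k=(\sqrt{\mu_kw_1x_1},\sqrt{\mu_kw_2x_2},0,\dots,0)^T.$$

Then $u_k^T\Lambda_k^{-1}u_k=\mu_k$, and $(H_k(A)r_k)^TD(A)r_k=0$ for all $D\in\mathcal D_k$. These are the normal equations of the minimization. □

**Lemma 4** *With this choice, there are subspaces $\mathcal L_0=\mathcal V_1\subset\dots\subset\mathcal V_{m+1}=\mathbb R^n$ with $\dim\mathcal V_k=ks$ such that, for $1\le k\le m$, we have $A\mathcal V_k\subset\mathcal V_{k+1}$ and the Galerkin residual of $B$ for $\mathcal V_k$ is $[r_k/\tau,0,\dots,0]$.*

*Proof* Put $z_k=A_0^{-1}(r_1-r_k)$ and

$$\mathcal V_k=\mathcal L_0+\dots+\mathcal L_{k-1}+\operatorname{span}\{z_k\},\qquad 1\le k\le m.$$

The component of $Kv_k$ along $e_i$ is $(1+\delta)\delta^{i-1}$ for $i\ge2k+1$, and $(1+\delta)\delta^{2k}$ for $i=2k$. Therefore $z_1=0$ and, for $k\ge2$,

$$z_k\equiv\mu_k\delta^{-2k}e_{2k}-\Lambda_k^{-1}u_k\pmod{\mathcal L_0+\dots+\mathcal L_{k-1}}.$$

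The right-hand side is a nonzero vector of $\mathcal L_k$. This proves the nesting and the dimension count. It also gives $r_k^Tz_k=\mu_k-u_k^T\Lambda_k^{-1}u_k=0$. Thus $r_k\perp\mathcal V_k$, which is also clear for $k=1$.

Next,

$$Ab=\tau(r_0-r_1),\qquad Az_k\in r_1-r_k+\operatorname{span}\{r_0-r_1\}.$$

Hence $r_0-r_k\in A\mathcal V_k$. Together with $A\mathcal L_j\subset\mathcal L_0+\dots+\mathcal L_{j+1}$, these relations also give $A\mathcal V_k\subset\mathcal V_{k+1}$.

The Galerkin residual of $b$ is therefore $r_k/\tau$. The other columns of $B$ are eigenvectors of $A$ in $\mathcal V_1$, so their Galerkin residuals vanish. □

We can now state the main result.

**Theorem 3** *Let $s\ge4$ and $L>1$.*

*(a) There is $\kappa=\kappa(s,L)$ with the following property. For every $m\ge3$ there are an SPD matrix $A$ of order $(m+1)s$ with $\operatorname{cond}_2(A)\le\kappa$ and a matrix $B$ with $B^TB=I_s$ such that the first $m$ steps of Bl-GPBiCG with $\tilde R_0=R_0=B$ are regular, the rank assumptions of Theorem 1 hold for $k\le m$, and*

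$$\|R_k\|_F\ge L^k\|R_0\|_F,\qquad 1\le k\le m.$$

*(b) The same holds for every $\kappa>1$ if the last inequality is required only for $147\le k\le m$.*

*Proof* Choose an orthonormal basis that is adapted to the spaces $\mathcal V_k$ and begins with the columns of $B$. By Lemma 4, $A$ is block tridiagonal in this basis, with blocks of order $s$. Add $\epsilon' I_s$ to every subdiagonal and superdiagonal block.

For all sufficiently small $\epsilon'>0$, these blocks are nonsingular, and the perturbed matrix is SPD and obeys the condition number bound in (5.2). Its block Krylov spaces are exactly the $\mathcal V_k$. Thus block CG has no breakdown, and $S_k\to[r_k/\tau,0,\dots,0]$ as $\epsilon'\to0$.

The limiting least squares problems have full rank by (5.4). By induction on $k$ and Lemma 3, the stabilizing polynomials of the perturbed problem are unique and tend to the prescribed $H_k$. In particular, they have degree $k$, so the first $m$ steps are regular. By (5.1) and (5.4), for small $\epsilon'$,

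$$\frac{\|R_k\|_F}{\|R_0\|_F}>\frac{2^{-k}\delta^{438-3k}}{\tau\sqrt s},\qquad 1\le k\le m. \tag{5.6}$$

The only nonzero block of $S_k$ is in position $k+1$, and it is nonsingular. For $j\le k$, the first nonzero block of $A^jS_k$ is in position $k+1-j$ and is also nonsingular. This proves both rank assumptions.

For (a), take $\varepsilon=1/4$, a small $\delta$ with $\delta^{-3}\ge2L$, and $\tau=\delta^{438}/\sqrt s$. Then (5.6) gives the claim with $\kappa=3/\tau^2$.

For (b), take $\tau=1$ and $\varepsilon$ with $(1+2\varepsilon)/(1-2\varepsilon)\le\kappa$. For $k\ge147$ we have $3k-438\ge k/49$. It therefore suffices to take $\delta^{-1/49}\ge2L\sqrt s$. □

In these examples $S_{m+1}=0$, so the lower bound lasts until finite termination.

The growth is caused by the two-parameter minimization. Block CG minimizes the $A^{-1}$-norm of every combination of residual columns, so Lemma 1 gives $\|N_k\|_2\le\sqrt\kappa$. By Theorem 1, $\|M_k\|_2\ge L^k/\sqrt\kappa$ at the stated steps.

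In contrast, the parameters of block BiCGSTAB lie in $[1/\lambda_{\max},1/\lambda_{\min}]$, so its residual norm is at most $(\kappa-1)^k\|S_k\|_F$. For $\kappa<2$, it converges faster than block CG on the same problems on which Bl-GPBiCG diverges.

### 5.2 Exponential growth for every block size

The next result includes Zhang's original method, $s=1$.

**Theorem 4** *For every $L>1$ there is $\kappa$ with the following property. For every $s\ge1$ and every even $k\ge4$, there are an SPD matrix $A$ with $\operatorname{cond}_2(A)\le\kappa$ and a matrix $B$ with $B^TB=I_s$ such that the first $k$ steps with $\tilde R_0=R_0=B$ are regular and $\|R_k\|_F\ge L^k\|R_0\|_F$.*

*Proof* It suffices to treat $s=1$ and take Kronecker products with $I_s$. In this proof, $C$ is an absolute constant. Write $k=2l+2$, and let $\xi\ge6$ be large.

Let $A$ be symmetric tridiagonal, indexed by $0,\dots,2k$, with diagonal entries $d_i$ and entries $-a_i$ in positions $(i-1,i)$. Take $B=e_0$ and

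$$a_i=1\ (i\le k-2),\quad a_{k-1}=\chi\in[1,2],\quad a_k=\xi,\quad a_i=\xi^2\ (i>k),$$

$$d_i=5\ (i<k),\qquad d_i\in[5\xi^2,6\xi^2]\ (i\ge k).$$

Scale the coordinates $i\ge k$ by $1/\xi$ and apply Gershgorin's theorem. This shows that the spectrum of $A$ lies in $[2,9\xi^2]$. The CG residual $S_j$ is a multiple of $e_j$. Its norm is $a_1\cdots a_j$ divided by the leading principal minor of order $j$, so $\|S_k\|\ge5^{-k}$.

For $j\le k$, the map $p\mapsto p(A)e_j$ is injective on polynomials of degree at most $j$. It involves only the $a_i$ with $i\le2j$ and the $d_i$ with $i<2j$.

*Steps $1,\dots,l$.* For $\deg p\le j\le l$,

$$\|p(A)e_j\|^2=\frac1{2\pi}\int_0^{2\pi}p(5-2\cos\phi)^2\,d\phi .$$

Put $t=5-z-z^{-1}$ and $w_i=\cosh(i\operatorname{arccosh}\frac52)$. Among polynomials of degree at most $j$ with $p(0)=1$, the integral is minimized by

$$\sum_{|i|\le j}w_iz^i\Big/\sum_{|i|\le j}w_i^2. \tag{5.7}$$

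These minimizers are orthogonal for the positive measure $t\,d\phi$. They satisfy a three-term recurrence and therefore equal the $H_j$. Their zeros lie in $[3,7]$.

*Step $l+1$.* Put $h=H_l(A)e_{l+1}$, $h'=H_{l-1}(A)e_{l+1}$ and $y=h'-h$. These vectors are supported on indices below $k$. Let $h_*>0$ be entry $k-1$ of $h$ when $\chi=1$. For this value of $\chi$, (5.7) and orthogonality give

$$\|h\|+\|h'\|\le Ch_*,\qquad h^Ty=0,\qquad h^TAh'=0.$$

For general $\chi$, that entry becomes $\chi h_*$, and the other entries of $h$ and $h'$ do not change. Hence $h^Ty=-(\chi^2-1)h_*^2$. Since $\|Ah\|\ge\xi h_*$, we also have $0<\omega(h)\le C\xi^{-2}$.

The continuous function $f(\chi)=(h-\omega(h)Ah)^Ty$ satisfies

$$f(1)=\omega(h)h^TAh>0,\qquad f(2)\le(-3+C\xi^{-2})h_*^2<0.$$

Choose $\chi$ with $f(\chi)=0$. The normal equations then give $H_{l+1}=(1-\omega(h)t)H_l$. Consequently, $H_l$ divides all later stabilizing polynomials.

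*Regularity of steps $j=l+2,\dots,k$.* Now put $h=H_{j-1}(A)e_j$, $h'=H_{j-2}(A)e_j$ and $y=h'-h$. We have $\deg H_j=j$ exactly when

$$\|y\|^2h^TAh-(h^Ty)(y^TAh)\ne0.$$

This expression is affine in $d_{2j-1}$, with slope $(e_{2j-1}^Th)^2\,y^Th'$, and $e_{2j-1}^Th\ne0$. In turn, $y^Th'$ is a nonconstant affine function of $d_{2j-2}$. Neither diagonal entry affects the earlier polynomials. We can therefore choose them successively so that every step is regular.

*The lower bound.* Put $\tilde A=A/\xi^2$. For monic $p$ of degree $j\le k$, entry $k+j$ of $p(\tilde A)e_k$ has modulus one. The orthonormal polynomials of $(\tilde A,e_k)$ thus have leading coefficients of modulus at most one, and their zeros lie in $(0,9]$. The one of degree $j$ is bounded by $10^j$ on the unit circle. Expansion in these polynomials gives

$$\max_{|t|=\xi^2}|H_k(t)|\le2\cdot10^k\|H_k(A)e_k\|.$$

On this circle, $|H_l|\ge(\xi^2/7-1)^l\ge(\xi/3)^{k-2}$. The polynomial $H_k/H_l$ equals one at the origin, so its maximum modulus on the circle is at least one. Hence

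$$\|R_k\|\ge\tfrac12\,50^{-k}(\xi/3)^{k-2}.$$

Since $k-2\ge k/2$, a value of $\xi$ depending only on $L$ gives the result with $\kappa=9\xi^2/2$. □

### 5.3 Nonsymmetric matrices near the identity

For nonsymmetric matrices, no other rule for $\zeta_k$ and $\eta_k$ can restore the guarantee. This is why Algorithm 1 monitors the BiCG half-step. The proof adapts Greenbaum's idea [9] of making BiCG follow a prescribed three-term recurrence. She chooses the shadow vector, whereas we keep $\tilde R_0=R_0$ and perturb the matrix.

**Theorem 5** *Let $s\ge1$, $m\ge2$, $0<\varepsilon<1$ and $L>0$. There are $A$ with $\|A-I\|_2\le\varepsilon$ and $B$ with $B^TB=I_s$ such that Bl-BiCG with $\tilde R_0=R_0=B$ performs $m$ steps without breakdown and*

$$\|H(A)S_k\|_F\ge L\|R_0\|_F,\qquad 2\le k\le m,$$

*for every real polynomial $H$ with $\deg H\le k$ and $H(0)=1$.*

*Proof* Again it suffices to take $s=1$. Let $\Delta$ be the nilpotent lower shift of order $2m+1$, and put $A_0=I-\varepsilon\Delta/2$. The map $p\mapsto p(A_0)e_1$ is injective for $\deg p\le2m$. As $\theta\downarrow0$, the polynomial $\theta^{k-1}\ell_1\ell_\theta^{k-1}$ has a nonzero limit. We can therefore fix $\theta>0$ so that

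$$\min_{\deg H\le k,\ H(0)=1}\|(H\ell_1\ell_\theta^{k-1})(A_0)e_1\|>L,\qquad 2\le k\le m. \tag{5.8}$$

Let $\Theta$ be tridiagonal of order $m+1$, with diagonal $(1,\theta,\dots,\theta)$ and off-diagonal entries $\delta>0$. For small $\delta$ it is SPD. CG for $(\Theta,e_1)$ then has no breakdown, and its residual polynomials tend to $\ell_1\ell_\theta^{k-1}$ as $\delta\to0$.

Put $\mu_j=e_1^T(2(I-\Theta)/\varepsilon)^je_1$, and define $a\in\mathbb R^{2m+1}$ recursively by

$$\mu_j=\sum_{i=1}^ja_i\mu_{j-i},\qquad 1\le j\le2m+1.$$

The numbers $e_1^T(\Delta+e_1a^T)^je_1$ obey the same recursion. Thus $A=I-\varepsilon(\Delta+e_1a^T)/2$ satisfies $e_1^TA^je_1=e_1^T\Theta^je_1$ for $j\le2m+1$. These moments determine the first $m$ steps of BiCG. Hence BiCG for $(A,e_1)$ has no breakdown in these steps and has the same residual polynomials as CG for $(\Theta,e_1)$.

As $\delta\to0$, we have $\mu_j\to0$ for $j\ge1$, so $a\to0$ and $A\to A_0$. The least squares problems in (5.8) have full rank, so their minima depend continuously on the data. The claim follows for small $\delta$. □

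## 6 Conclusion

Positive realness does not give Bl-GPBiCG a convergence rate independent of the dimension. For $s\ge4$, even symmetry and a condition number arbitrarily close to one do not prevent geometric growth up to the last step before finite termination. The inequality of [15] remains valid and can be sharpened. With a safeguard that needs no additional matrix-vector product, it holds without its two uncontrolled factors for every positive real matrix.

The examples are worst cases in exact arithmetic and do not describe typical performance. Those of Theorem 3 have nearly rank-deficient block Krylov bases, and we have not optimized the index 147. For SPD matrices and $s\le3$, we have proved growth only at a prescribed step and for large condition numbers. Whether Theorem 3 extends to these block sizes remains open.
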